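# ROUND-OPTIMAL DISTRIBUTED LOW-RANK REGRESSION WITH VECTOR MESSAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies nuclear norm constrained regression over a network whose agents can only exchange vectors. The fast DeFW algorithm of Wai, Scaglione, Lafond and Moulines solves this problem under a spectral gap assumption, and it pays the network delay for every matrix-vector product. We give a pipelined accelerated algorithm that needs no gap. For smooth convex losses on a network of diameter $D$, it reaches accuracy $\epsilon$ in $\tilde{\mathcal O}(\epsilon^{-6/5}+D\epsilon^{-1/2})$ rounds. On every network, this is optimal up to logarithms among algorithms based on gradient-vector products. If a gap $\xi$ is present, $\tilde{\mathcal O}(\xi^{-6/5}+D\xi^{-1/2})$ rounds suffice, so the dependence on $1/\epsilon$ drops from linear to polylogarithmic. For non-convex losses, we remove the gap assumption as well, and we improve the dependence from $\epsilon^{-2}$ to $\epsilon^{-1}$ when it holds.

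***Index Terms*—** distributed optimization, low-rank regression, acceleration, matrix exponential, round complexity

## 1. INTRODUCTION

Many estimation tasks, including matrix completion, fit a large low-rank matrix to data held by several agents. Sending gradient matrices over the network is then expensive. The fast DeFW (F-DeFW) algorithm [1] avoids this by running the Frank-Wolfe (FW) method with a decentralized power method inside, so that only gradient-vector products are exchanged.

The guarantee in [1, Theorem 1] has two limitations. It assumes a spectral gap at every iteration, which for convex losses forces the solution to have rank one. Also, its three loops are nested, so the numbers of FW, power and gossip steps multiply.

Our goal is to determine how many rounds the problem really requires. We show that a convex loss calls for about $\epsilon^{-6/5}$ products and about $\epsilon^{-1/2}$ traversals of the network. Our main contribution is the *pipelined exponential weights* (PEW) algorithm, which attains both counts *simultaneously*. Thus the network delay is free when $D\le\epsilon^{-7/10}$. For larger $D$, the algorithm needs no more traversals, up to logarithms, than Nesterov's method with full gradient matrices.

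**Notations** — We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$. Eigenvalues $\lambda_k(\cdot)$ and singular values $\sigma_k(\cdot)$ are in decreasing order. The letter $g$ denotes a standard complex Gaussian vector in $\mathbb C^d$, with entries $[g]_k$. The letter $C$ denotes absolute constants. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the dimension, the inverse accuracy, the inverse failure probability and the other parameters of a statement.

### 1.1. Related Works

Zheng, Bellet and Gallinari [2] remove the gap assumption using $\tilde{\mathcal O}(\epsilon^{-2})$ consecutive products. FW with the Lanczos method needs $\tilde{\mathcal O}(\epsilon^{-3/2})$ [3, 4]. The closest algorithm to ours is Wang's parallel projection-free method [5], which accelerates with averages of the rank-one sketches of Carmon et al. [6]. Our outer loop is of the same type, in the form of [7], and our potential extends that of [6]. However, [5] computes a new matrix exponential at each iteration, which amounts to $\tilde{\mathcal O}(1/\epsilon)$ consecutive products overall.

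Under a gap, Garber [8] obtains linear convergence with $\tilde{\mathcal O}(1/\xi)$ consecutive eigenvector computations, and we use his growth inequality. Non-convex FW is analyzed in [9]. Tyurin [10] uses tree aggregation for bandwidth-limited stochastic optimization.

Several of our tools are borrowed: the multivariate Golden-Thompson inequality [11] and its majorization form [12], randomized range finding [13], dyadic partial sums [14], low-rank preconditioning [15], and computing exponentials through resolvents [16]. Updating a vector by successive matrices goes back to Oja [17]. Our lower bound combines the Wishart estimates of Zhang et al. [18], which build on [19], with the chain constructions of [20, 21, 22].

## 2. DISTRIBUTED LOW RANK REGRESSION

There are $N\ge2$ agents on a connected undirected graph of diameter $D$, and agent $i$ holds a loss $f_i$. By [4, Lemma 1], regression over a nuclear norm ball of $m_1\times m_2$ matrices reduces to the following problem over symmetric matrices of order $d=m_1+m_2$:
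$$\min_{\theta\in\mathcal C}F(\theta):=\frac1N\sum_{i=1}^Nf_i(\theta),\qquad \mathcal C:=\{\theta\succeq0:\mathrm{Tr}(\theta)=R\}.\tag{1}$$

**H1** *On $\mathcal C$, we have $\|\nabla F\|_F\le G$, and $\nabla F$ is $S$-Lipschitz in the Frobenius norm.*

We divide $\theta$ by $R$ and $F$ by $\max\{GR,SR^2\}$, and **take $R=G=S=1$ from now on**. Accuracies and gaps refer to this scaling. The diameter of $\mathcal C$ and the range of $F$ are then at most $\sqrt2$. Let $\theta^\star$ be a minimizer and $F^\star=F(\theta^\star)$. As in [1], stationarity is measured by
$$\mathrm{gap}(\theta):=\max_{\theta'\in\mathcal C}\langle\nabla F(\theta),\theta-\theta'\rangle .$$

In one *round*, each agent may do the following:

1. store its gradient at one point of $\mathcal C$;
2. multiply one linear combination of its stored gradients by one vector;
3. send one vector of $\mathbb R^d$ to each neighbor, which arrives at the end of the round.

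The losses are accessed only in this way. Arithmetic is exact, and other local computation is not counted. F-DeFW fits this model.

Call a symmetric matrix *accessible* if it is a known matrix plus a known linear combination of gradients of $F$ at points already visited. A *batch* is a set of products of accessible matrices with vectors, all specified at the same time.

**Lemma 1** *Suppose that a centralized procedure uses $q$ products, random vectors and gradient points in total, with the products arranged in $b\ge1$ batches. Then all agents can execute identical copies of it in $\mathcal O(q+Db)$ rounds.*

*Proof:* Fix a breadth-first tree rooted at agent 1. In a batch of size $q'$, an agent at depth $h$ adds its $j$th local product to those received from its children, and sends the sum upward in round $j+D-h$. The root streams the averages back down. This takes $\mathcal O(q'+D)$ rounds. The root also draws all random variables and broadcasts them in advance. **Q.E.D.**

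For comparison, let $W$ be the gossip matrix of [1] and set $\chi:=1+1/\log(1/\sigma_2(W))$. With gap $\xi$, the theorem in [1] gives $\tilde{\mathcal O}(\chi/(\xi\epsilon))$ rounds for convex losses and $\tilde{\mathcal O}(\chi/(\xi\epsilon^2))$ for non-convex losses. We have $D=\mathcal O(\chi\log N)$, because $|[W^k]_{ij}-1/N|\le\sigma_2(W)^k$.

## 3. MAIN RESULTS

An accelerated method runs for $T\approx\epsilon^{-1/2}$ iterations and needs about $T$ rank-one samples per iteration. Ideally, these come from the exponential of the accumulated negative gradient. Even with preconditioning, such a sample costs about $m=T^{2/5}$ consecutive batches.

We therefore prepare the samples for $m$ iterations together. While they wait, we multiply them by the exponential of each new gradient increment, which is cheap. These exponentials do not commute, but a random complex exponent makes the potential argument work nonetheless.

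### 3.1. Decentralized Matrix Exponential

The agents first build explicit approximations of the relevant matrices, for use as preconditioners.

**Lemma 2** *Let $Y_0=0$ and let accessible matrices $Y_1,\dots,Y_n$ arrive one at a time. Assume that $\|Y_t\|_F\le1$ and $\|Y_t-Y_{t-1}\|_F\le b_t$, where the $b_t$ are known and sum to $V$. With probability at least $1-\eta$, the agents obtain at every time $t$ a symmetric $H_t$ with $\|Y_t-H_t\|\le\delta$. This takes $2n$ batches and $\tilde{\mathcal O}(n+V/\delta^2)$ products.*

*Proof:* Consider one matrix $Y$ with $\|Y\|_F\le b$. Let $\Pi$ project onto the range of $Y\Omega$, where $\Omega$ is a real Gaussian $d\times2k$ matrix and $k\ge4$. By [13, Corollary 10.9], $\|(I-\Pi)Y\|\le Cb/\sqrt k$ with probability at least $1-6e^{-k}$. A second batch gives $Y\Pi$, and hence the approximation $Y-(I-\Pi)Y(I-\Pi)$. If $2k>d$, we simply read all columns of $Y$. Thus error $\delta'$ costs $\mathcal O(b^2/\delta'^2+\log(2n/\eta))$ products, with failure probability $\eta/n$.

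At time $t$, let $2^\ell$ be the largest power of two dividing $t$, and put $t'=t-2^\ell$. Approximate $Y_t-Y_{t'}$ with fresh randomness, using
$$\delta'=\frac{\delta}{1+\log_2n},\qquad b=\min\Big\{2,\sum_{t'<j\le t}b_j\Big\}.$$
Add the result to $H_{t'}$ to get $H_t$, where $H_0=0$. Each $H_t$ accumulates at most $1+\log_2n$ errors. For fixed $\ell$, the intervals $(t',t]$ are disjoint, so their values of $b^2$ sum to at most $2V$. Summing over $\ell$ gives the cost. **Q.E.D.**

For $s\in\mathbb R$, define $U_s(X):=\exp((1+\mathrm is)X/2)$. The cost of applying this matrix depends on the error of the preconditioner, and only logarithmically on $\|X\|$.

**Proposition 1** *Let $X$ be accessible, and let a symmetric $H$ be known with $\|X-H\|\le\Delta$, where $\Delta\ge1$. Let $x_1,\dots,x_q\in\mathbb C^d$ be unit vectors and let $|s_j|\le\log(1/\eta)$. With probability at least $1-\eta$, the agents find $\lambda\in[\lambda_1(X),\lambda_1(X)+1]$ and vectors within distance $\eta$ of each $U_{s_j}(X-\lambda I)x_j$. This takes $\tilde{\mathcal O}(\sqrt\Delta)$ batches and $\tilde{\mathcal O}(q\sqrt\Delta)$ products.*

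*Proof:* For $\mu\ge\lambda_1(H)-\Delta$, set
$$E=X-H+2\Delta I,\qquad P=(\mu+2\Delta)I-H,\qquad K=P^{-1/2}EP^{-1/2}.$$
Then $P\succ0$ is known, $\Delta I\preceq E\preceq3\Delta I$, and $P-E=\mu I-X$. A product with $K$ costs one product with $X$. For a unit vector $v$, the Rayleigh quotient of $K$ at $P^{1/2}v$ is
$$\frac{v^\top Ev}{v^\top Ev+\mu-v^\top Xv}.\tag{2}$$
This is at most $c_\Delta:=6\Delta/(6\Delta+1)$ whenever $v^\top Xv\le\mu-1/2$. On the other hand, $\|K\|\ge1$ whenever $\mu\le\lambda_1(X)$.

*Finding $\lambda$.* By [23], $k$ Lanczos steps from a random start give a Rayleigh quotient of at least $(1-\nu)\|K\|$, except with probability $1.648\sqrt d\,e^{-(2k-1)\sqrt\nu}$. Take $\nu=(1-c_\Delta)/2$ and $k=\tilde{\mathcal O}(\sqrt\Delta)$. Accept $\mu$ if the quotient found exceeds $c_\Delta$. With high probability, every tested $\mu\le\lambda_1(X)$ is accepted. By (2), acceptance supplies a unit $v$ with $v^\top Xv>\mu-1/2$.

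Bisect $[\lambda_1(H)-\Delta,\lambda_1(H)+\Delta]$ down to length at most $1/2$, keeping the left end accepted and the right end at least $\lambda_1(X)$. The vector $v$ of the left end satisfies $v^\top Xv\ge\lambda_1(X)-1$. Put $\lambda=v^\top Xv+1$.

*The resolvent.* Let $Y=\lambda I-X\succeq0$ and $\mu=\lambda+1$. Then $I+Y=P^{1/2}(I-K)P^{1/2}$ and $0\preceq K\preceq c_\Delta I$. For $\eta'\le1/2$, Chebyshev approximation gives a polynomial $p$ of degree $\mathcal O(\sqrt\Delta\log(1/\eta'))$ with $1-\eta'\le(1-a)p(a)\le1$ on $[0,c_\Delta]$. So $A=P^{-1/2}p(K)P^{-1/2}$ satisfies
$$(1-\eta')(I+Y)^{-1}\preceq A\preceq(I+Y)^{-1}.$$
Consequently $\tilde Y:=A^{-1}-I\succeq0$ and $\|\tilde Y-Y\|\le2\eta'\|I+Y\|$. With $\zeta=(1+\mathrm is)/2$, Duhamel's formula gives $\|e^{-\zeta\tilde Y}-e^{-\zeta Y}\|\le|\zeta|\|\tilde Y-Y\|$. We choose $\eta'$ to make this at most $\eta/2$.

*The exponential.* We have $e^{-\zeta\tilde Y}=e^\zeta f(A)$, where $f(a)=e^{-\zeta/a}$. For $a\in(0,1]$ and complex $a'$ with $|a'-a|\le a/(8|\zeta|)$, we have $|\zeta/a'-\zeta/a|\le1/(6a)$, and so $\mathrm{Re}(\zeta/a')\ge1/(3a)$. Cauchy's estimate yields
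$$|f^{(j)}(a)|\le j!\,(8|\zeta|/a)^je^{-1/(3a)}\le(j!)^2(24|\zeta|)^j .$$
In particular, $f$ extends smoothly to $[0,1]$. For $n\ge2j$, Jackson's theorem [24] gives a polynomial of degree $n$ whose uniform error is at most $(C/n)^j\max|f^{(j)}|\le(24C|\zeta|j^2/n)^j$. This is below $\eta/4$ for suitable $j=\mathcal O(\log(2/\eta))$ and $n=\mathcal O(|\zeta|j^2)$. We evaluate these polynomials in $A$ on the $q$ vectors in parallel. **Q.E.D.**

### 3.2. Particles

Fix $\rho\in(0,1]$ and let $\sigma=\rho/\sqrt d$. A *particle* has its own parameter $s$, drawn once from the logistic density $\frac\pi2(1+\cosh\pi s)^{-1}$. Note that $\mathbb Es^2=1/3$ and $\mathbb P(|s|>a)\le2e^{-\pi a}$.

The particle starts at $y=g$. A *move by* a real symmetric matrix $X$ is the update
$$y\leftarrow U_s(X)y+\sigma\|U_s(X)y\|\,g,\tag{3}$$
with a fresh $g$. Only $x=y/\|y\|$ needs to be stored. The particle's *output* is $\mathrm{Re}(xx^*)\in\mathcal C$. The small noise in (3) will absorb the errors of Proposition 1.

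Let $c_g=\mathbb E\log|[g]_1|^2\ge-1$. For a particle moved successively by a fixed list $\mathbf X=(X_0,\dots,X_n)$, define
$$\Phi(\mathbf X)=\mathbb E\log\|y\|^2-c_g,\qquad z(\mathbf X)=\mathbb E\,\mathrm{Re}(xx^*),\qquad v(\mathbf X)=\mathbb E\|\mathrm{Re}(xx^*)-z(\mathbf X)\|_F^2 .$$
Also put $\psi(L)=\mathbb E\log(g^*e^Lg)-c_g$.

**Lemma 3** *Let $L=X_0+\dots+X_n$.*

*(a) $\lambda_1(L)\le\psi(L)\le\Phi(\mathbf X)$. For a list of length one, $\Phi(\mathbf X)\le\psi(L)+\rho$.*

*(b) $v(\mathbf X)\le\min\{1,\ 2(\Phi(\mathbf X)-u^\top Lu)\}$ for every real unit vector $u$.*

*(c) If $\mathbf X^+$ is $\mathbf X$ followed by $X$, then*
$$\Phi(\mathbf X^+)-\Phi(\mathbf X)\le\langle X,z(\mathbf X^+)\rangle-\tfrac13\|z(\mathbf X^+)-z(\mathbf X)\|_F^2+\rho(2\|X\|+3).$$

*Proof:* We first show that, for every real symmetric $X$,
$$\mathbb E\log\|U_s(X)y\|^2-c_g\ge\psi(L+X).\tag{4}$$
For fixed vectors $a,b$, the function $w\mapsto\log\|a+wb\|^2$ is subharmonic on $\mathbb C$. Its average over the unit circle is therefore at least $\log\|a\|^2$. The law of $g$ is invariant under phase rotation. Hence we may delete the noise terms of (3), from the last move to the first, without increasing the left side of (4). What remains is $\mathbb E\log\|\Gamma_sg\|^2-c_g$, where $\Gamma_s=U_s(X)U_s(X_n)\cdots U_s(X_0)$.

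For Hermitian matrices $B_j$, the operator norm case of [11, Corollary 3.3] states that
$$\log\Big\|\exp\sum_jB_j\Big\|\le\mathbb E_s\log\Big\|\prod_j\exp((1+\mathrm is)B_j)\Big\|.$$
Applying it on the $k$th antisymmetric tensor power, as in [12], gives
$$\sum_{j\le k}\lambda_j(L+X)\le\sum_{j\le k}\mathbb E_s\ell_j(s)\quad\text{for all }k,\qquad \ell_j(s):=\log\sigma_j(\Gamma_s)^2 .$$
The function $\varphi(\ell)=\mathbb E\log\sum_je^{\ell_j}|[g]_j|^2-c_g$ is symmetric, convex and increasing, so it is monotone under this weak majorization. By Jensen's inequality and the unitary invariance of $g$,
$$\psi(L+X)\le\varphi(\mathbb E_s\ell(s))\le\mathbb E_s\varphi(\ell(s))=\mathbb E\log\|\Gamma_sg\|^2-c_g .$$
This proves (4).

(a) Keeping only the top eigenvalue in $g^*e^Lg$ gives $\lambda_1(L)\le\psi(L)$. The second inequality is (4) with $X=0$. The last follows from
$$\mathbb E\log\|x'+\sigma g\|^2\le\log(1+\rho^2)\le\rho\qquad\text{for unit }x'.\tag{5}$$

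(b) Write $z=z(\mathbf X)$. Take $X=a\,uu^\top$ in (4) and use Jensen's inequality:
$$\Phi(\mathbf X)+\log\big(1+(e^a-1)u^\top zu\big)\ge u^\top Lu+a .$$
Letting $a\to\infty$ gives $\Phi(\mathbf X)-u^\top Lu\ge-\log(u^\top zu)\ge1-u^\top zu$. Moreover, $v(\mathbf X)\le\mathbb E\|xx^*-uu^\top\|_F^2=2(1-u^\top zu)$, and $v(\mathbf X)\le\mathbb E\|xx^*\|_F^2=1$.

(c) Let $x$ be the state before the last move and let $x'=U_s(X)x/\|U_s(X)x\|$. In an eigenbasis of $X$, put $p_k=|[x]_k|^2$ and $w_k=\lambda_k(X)-\log(x^*e^Xx)$. Up to a common phase, $[x']_k=e^{(1+\mathrm is)w_k/2}[x]_k$. The relative entropy of $(p_ke^{w_k})_k$ with respect to $(p_k)_k$ is
$$\mathrm{KL}=\sum_kp_ke^{w_k}w_k=x'^*Xx'-\log(x^*e^Xx).$$
It dominates the squared Hellinger distance $\sum_kp_k(e^{w_k/2}-1)^2$. For real $w$,
$$|e^{(1+\mathrm is)w/2}-1|^2=4e^{w/2}\big(\sinh^2\tfrac w4+\sin^2\tfrac{sw}4\big)\le(1+s^2)(e^{w/2}-1)^2 .$$
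Unit vectors satisfy $\|x'x'^*-xx^*\|_F^2\le2\|x'-x\|^2$ for any choice of phase. Therefore $\|x'x'^*-xx^*\|_F^2\le2(1+s^2)\mathrm{KL}$.

Let $z'=\mathbb E\,\mathrm{Re}(x'x'^*)$. The Cauchy-Schwarz inequality gives $\|z'-z\|_F^2\le\frac83\mathbb E\,\mathrm{KL}$. Together with (5),
$$\Phi(\mathbf X^+)-\Phi(\mathbf X)\le\mathbb E\log(x^*e^Xx)+\rho\le\langle X,z'\rangle-\tfrac13\|z'-z\|_F^2+\rho .$$
The sine of the angle between $x'$ and $x'+\sigma g$ is at most $\sigma\|g\|$. So $z(\mathbf X^+)-z'$ has trace norm at most $2\rho$ and Frobenius norm at most $\sqrt2\rho$. Replacing $z'$ by $z(\mathbf X^+)$ thus costs at most $2\rho\|X\|+4\rho/3$. **Q.E.D.**

Errors can grow exponentially along a product of matrices, so we compare exact and computed moves in distribution. A *computed move* obtains $\tilde y\approx U_s(X-\lambda I)x$ from Proposition 1, with $\sigma^2\eta^2/d$ in place of $\eta$. It then normalizes $\tilde y/\|\tilde y\|+\sigma g$. If $|s|>\log(1/\eta)$ or $\tilde y=0$, it leaves $x$ unchanged.

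**Lemma 4** *Consider a procedure with at most $n$ moves. Suppose that, with exact moves, the matrix of each move is independent of the randomness of the particle being moved. Given valid preconditioners, the exact and computed runs can be coupled to have identical states, except with probability $\mathcal O(n\eta)$.*

*Proof:* Consider a move by $X$ in the exact run, and let $u$ be a top eigenvector of $X$. The current state $x$ is the normalization of a vector $w$, equal to $g$ or to $x'+\sigma g$, with $g$ independent of $(u,x')$. The Gaussian density bound gives $\mathbb P(|u^\top w|\le\sigma\sqrt\eta)\le\eta$. Markov's inequality gives $\mathbb P(\|w\|^2\ge2d/\eta)\le\eta$. Hence, outside an event of probability $\mathcal O(n\eta)$, all moves satisfy $|s|\le\log(1/\eta)$ and $|u^\top x|\ge\sigma\eta/\sqrt{2d}$.

Suppose that the runs agree so far, these bounds hold for the current move, and Proposition 1 succeeds. Then $\|U_s(X-\lambda I)x\|\ge e^{-1/2}|u^\top x|\ge\sigma\eta/(3\sqrt d)$. So the exact and computed normalized images differ by at most $6\sigma\eta$, up to a global phase that affects no output and can be ignored. After $\sigma g$ is added, their laws are within $6\eta$ in total variation, by Pinsker's inequality. Couple them maximally and take a union bound over the moves. **Q.E.D.**

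### 3.3. Pipelined Exponential Weights Algorithm

**Algorithm 1** Accelerated stage, $\mathsf{Stage}(L_0,T)$.

Set $m=\lceil T^{2/5}\rceil$ and $\gamma_t=2/(t+1)$, and take any $\theta_0\in\mathcal C$. For $t=1,\dots,T$:

1. *Launch.* If $m$ divides $t-1$, then for each $t'\in\{t,\dots,\min(t+m-1,T)\}$ create two groups $\mathcal P^-_{t'},\mathcal P^+_{t'}$ of $T$ independent particles each. Move all of them by $L_{t-1}$.
2. Let $Z_t^-$ be the average output of $\mathcal P_t^-$, and retire this group.
3. Set $\tilde\theta_t=(1-\gamma_t)\theta_{t-1}+\gamma_tZ_t^-$, $\ X_t=-\frac t6\nabla F(\tilde\theta_t)$ and $L_t=L_{t-1}+X_t$.
4. *Update.* Move every unretired particle by $X_t$.
5. Let $Z_t^+$ be the average output of $\mathcal P_t^+$, and retire this group. Set $\theta_t=(1-\gamma_t)\theta_{t-1}+\gamma_tZ_t^+$.

**Return** $\theta_T$.

**Proposition 2** *Let $F$ be convex and satisfy H1, and put $\Psi_0=\psi(L_0)-\langle L_0,\theta^\star\rangle$. With exact moves,*
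$$\mathbb EF(\theta_T)-F^\star\le(12\Psi_0+6)/T^2+60\rho .\tag{6}$$
*If $\theta^\star$ has rank one, then also*
$$\mathbb EF(\theta_T)-F^\star\le60\Psi_0/T^2+300\rho .\tag{7}$$
*With computed moves, the stage takes $\tilde{\mathcal O}(T^{12/5}+DT)$ rounds.*

*Proof:* Let $h_t=F(\theta_t)-F^\star$ and $A_t=t(t+1)/12$. Note that $\theta_t-\tilde\theta_t=\gamma_t(Z_t^+-Z_t^-)$. Apply smoothness at $\tilde\theta_t$, and bound the linearization by $F$ at $\theta_{t-1}$ and at $\theta^\star$. Since $A_t\gamma_t=t/6$, $A_t(1-\gamma_t)=A_{t-1}$ and $A_t\gamma_t^2\le1/3$, we get
$$A_th_t\le A_{t-1}h_{t-1}+\langle X_t,\theta^\star-Z_t^+\rangle+\tfrac16\|Z_t^+-Z_t^-\|_F^2.\tag{8}$$

Suppose that the latest launch used $L_{t_0}$. Then $\mathcal P_t^-$ has been moved by the list $(L_{t_0},X_{t_0+1},\dots,X_{t-1})$, and $\mathcal P_t^+$ by the same list followed by $X_t$. Denote the values of $\Phi,z,v$ on these lists by $\Phi_t^\pm,z_t^\pm,v_t^\pm$.

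The list of a group depends only on groups retired before it. Conditionally on those groups, $Z_t^\pm$ therefore has mean $z_t^\pm$ and variance $v_t^\pm/T$. This gives $\mathbb E\langle X_t,Z_t^+\rangle=\mathbb E\langle X_t,z_t^+\rangle$ and
$$\mathbb E\|Z_t^+-Z_t^-\|_F^2=\mathbb E\Big[\|z_t^+-Z_t^-\|_F^2+\frac{v_t^+}T\Big]\le\mathbb E\Big[2\|z_t^+-z_t^-\|_F^2+\frac{2v_t^-+v_t^+}T\Big].\tag{9}$$

Define $\Psi_t^-=\Phi_t^--\langle L_{t-1},\theta^\star\rangle$, $\Psi_t^+=\Phi_t^+-\langle L_t,\theta^\star\rangle$ and $\Psi_0^+=\Psi_0$. By Lemma 3(a), these are nonnegative and
$$\Psi_t^-\le\Psi_{t-1}^++\rho .\tag{10}$$
Indeed, the two lists in (10) coincide unless there is a launch, and a launch replaces a list by its sum.

Let $e_t=\mathbb E[A_th_t+\Psi_t^+]$. Add Lemma 3(c) to (8), and use (9), (10) and $\|X_t\|\le T/6$. Both the inner products and the terms in $\|z_t^+-z_t^-\|_F^2$ cancel, leaving
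$$e_t\le e_{t-1}+\frac{\mathbb E[2v_t^-+v_t^+]}{6T}+5\rho T .\tag{11}$$
Since $v_t^\pm\le1$, we have $e_T\le\Psi_0+1/2+5\rho T^2$. Dividing by $A_T\ge T^2/12$ proves (6).

If $\theta^\star=uu^\top$, Lemma 3(b) gives $v_t^\pm\le2\Psi_t^\pm$. Then (10) and (11) imply
$$e_t\le\frac{3T+2}{3T-1}\,(e_{t-1}+5\rho T).$$
The $T$th power of this ratio is at most $e^{3/2}<5$. Hence $e_T\le5(\Psi_0+5\rho T^2)$, which proves (7).

For the cost, we apply Lemma 2 to two sequences.

- The first is $\nabla F(\tilde\theta_t)$, with $\delta=1/T$. Since $\|\tilde\theta_t-\tilde\theta_{t-1}\|_F\le\sqrt2(\gamma_t+\gamma_{t-1})$, we may take $b_t=6/t$. This costs $\tilde{\mathcal O}(T^2)$ products and preconditions every $X_t$ with $\Delta=1$.
- The second is $(L_t-L_0)/T^2$, with $b_t=1/T$ and $\delta=T^{-6/5}$. This costs $\tilde{\mathcal O}(T^{12/5})$ products and preconditions every $L_t$ with $\Delta=T^{4/5}\le m^2$.

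At most $2mT$ particles exist at any time. By Proposition 1, each of the $\lceil T/m\rceil$ launches takes $\tilde{\mathcal O}(m)$ batches and $\tilde{\mathcal O}(m^2T)$ products. Each of the $T$ updates takes $\tilde{\mathcal O}(1)$ batches and $\tilde{\mathcal O}(mT)$ products. The totals are $\tilde{\mathcal O}(T)$ batches and $\tilde{\mathcal O}(T^{12/5})$ products, and Lemma 1 applies. **Q.E.D.**

The full algorithm can exploit a known gap $\xi\in[0,1]$. The following condition is **void when $\xi=0$**.

**H2** *The matrix $M=-\nabla F(\theta)$ satisfies $\lambda_1(M)-\lambda_2(M)\ge\xi$ at $\theta=\theta^\star$ in the convex case, and at every iterate in the non-convex case.*

The assumption in [1] is that $\sigma_1-\sigma_2\ge\xi$ along the iterates, where the power method presupposes $\sigma_1=\lambda_1$. This implies the same eigenvalue gap. For convex losses the gap passes to a limit point of the iterates, which is optimal, so H2 follows.

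Let $\epsilon\in(0,1/2]$ and
$$\kappa:=1/\max\{\epsilon,\xi\}.$$

**Algorithm 2** PEW. All moves are computed moves, with $\eta$ as chosen in the proof below.

- *Convex loss, $\xi\le\epsilon$.* Set $\rho=\epsilon/2000$. Return $\mathsf{Stage}(0,T)$ with $T=\lceil\sqrt{48(2+\log d)/\epsilon}\,\rceil$.
- *Convex loss, $\xi>\epsilon$.* Set $\rho=\epsilon/2000$, $\beta=2\log(\sqrt{\pi d}/\rho)$ and $T=\lceil\sqrt{240\beta/\xi}\,\rceil$. Starting from any $\theta\in\mathcal C$, repeat $\lceil\log_2(8/\epsilon)\rceil$ times the update $\theta\leftarrow\mathsf{Stage}(\beta ww^\top,T)$, where $w$ is a unit top eigenvector of $\theta$. Return $\theta$.
- *Non-convex loss.* Set $n=\lceil50\kappa/\epsilon\rceil$, $\gamma=1/(4\kappa)$, $\rho=\epsilon\sqrt\eta/32$ and $\tau=32\kappa\log(64d/(\epsilon\eta^2))$. Take any $\theta_1\in\mathcal C$. For $t=1,\dots,n$, let $Z_t$ be the output of one new particle moved by $-\tau\nabla F(\theta_t)$, and set $\theta_{t+1}=(1-\gamma)\theta_t+\gamma Z_t$.

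**Theorem 1** *Assume H1 and H2, where $\xi=0$ is allowed. In Algorithm 2 all agents hold identical feasible iterates, and the following hold.*

- *(Convex loss) If $F$ is convex, the output $\hat\theta$ satisfies $\mathbb EF(\hat\theta)-F^\star\le\epsilon$. The number of rounds is*
$$\tilde{\mathcal O}\big(\kappa^{6/5}+D\kappa^{1/2}\big).\tag{12}$$
- *(Non-convex loss) For any $c\in(0,1)$, we have $\min_{t\le n}\mathrm{gap}(\theta_t)\le\epsilon$ with probability at least $1-c$. The number of rounds is*
$$\tilde{\mathcal O}\big(\epsilon^{-1}(D^{4/5}\kappa^{6/5}+D\kappa)\big).\tag{13}$$

If the agents can also evaluate their losses, the convex guarantee holds with probability $1-c$ at the same cost up to logarithms. By Markov's inequality, it suffices to keep the best of $\lceil\log_2(1/c)\rceil$ runs with accuracy $\epsilon/2$.

*Proof:* We use the following inequality from [8], which follows by expanding in an eigenbasis. If $M$ has unit top eigenvector $u$ and eigenvalue gap at least $\xi$, then
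$$\lambda_1(M)-\langle M,\theta\rangle\ge\xi(1-u^\top\theta u)\ge\tfrac\xi2\|\theta-uu^\top\|_F^2,\qquad\theta\in\mathcal C.\tag{14}$$

*Convex case.* We first consider exact moves. If $\xi\le\epsilon$, then $\Psi_0=\psi(0)\le1+\log d$, and (6) bounds the expected error by $\epsilon/2$.

Now let $\xi>\epsilon$ and $M=-\nabla F(\theta^\star)$. Optimality gives $\langle M,\theta^\star\rangle=\lambda_1(M)$, so $\theta^\star=uu^\top$ by (14). Let $\theta$ be the input of a stage and let $h=F(\theta)-F^\star$. Convexity and (14) give $1-u^\top\theta u\le h/\xi$. Since $\lambda_2(\theta)\le1/2$, we have $u^\top\theta u\le(1+(u^\top w)^2)/2$. Hence $1-(u^\top w)^2\le2h/\xi$.

Using $\log(1+a)\le\sqrt a$ and $\mathbb E|[g]_1|^{-1}=\sqrt\pi$, we also have
$$\psi(\beta ww^\top)=\beta+\mathbb E\log\Big(1+e^{-\beta}\frac{\sum_{k\ge2}|[g]_k|^2}{|[g]_1|^2}\Big)\le\beta+\sqrt{\pi d}\,e^{-\beta/2}=\beta+\rho .$$
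Thus $\Psi_0\le2\beta h/\xi+\rho$. By (7), the stage returns a point with expected error at most $h/2+301\rho$. After the last stage, the expected error is at most $\sqrt2\epsilon/8+602\rho\le\epsilon/2$.

The number of moves is polynomial in $1/\epsilon$ and $\log d$. By Lemmas 2 and 4, an inverse polynomial $\eta$ makes the computed run agree with the exact run except with probability $\epsilon/4$. This adds at most $\sqrt2\epsilon/4$ to the expected error. Since $T=\tilde{\mathcal O}(\sqrt\kappa)$, Proposition 2 gives (12).

*Non-convex case.* Consider exact moves, and let $M_t=-\nabla F(\theta_t)$ and $\nu=1/(32\kappa)$. Every eigenvalue of $M_t$ above $\lambda_1(M_t)-\nu$ is within $\epsilon/32$ of $\lambda_1(M_t)$. This is immediate if $\xi\le\epsilon$, and follows from H2 otherwise.

Except with probability $2\eta$, the initial state of the particle has squared overlap at least $\eta^2/d$ with the top eigenvector. After multiplication by $U_s(\tau M_t)$ and normalization, the eigenvalues at most $\lambda_1(M_t)-\nu$ then carry total weight at most $d\eta^{-2}e^{-\tau\nu}=\epsilon/64$. The noise changes the Rayleigh quotient by at most $2\sigma\|g\|$, which is at most $\epsilon/16$ except with probability $\eta$. As $\|M_t\|\le1$, we obtain
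$$\langle M_t,Z_t\rangle\ge\lambda_1(M_t)-\epsilon/8 .\tag{15}$$
Take $\eta=c/(Cn)$. By Lemmas 2 and 4, (15) holds throughout the computed run with probability at least $1-c$.

Write $G_t=\mathrm{gap}(\theta_t)=\lambda_1(M_t)-\langle M_t,\theta_t\rangle$. We claim that
$$\tfrac\gamma2\|Z_t-\theta_t\|_F^2\le G_t/2+\epsilon/4 .$$
If $\xi\le\epsilon$, this follows from $\gamma=\epsilon/4$. Otherwise $\gamma=\xi/4$, and (14) and (15) give $\|Z_t-\theta_t\|_F^2\le4(G_t+\epsilon/8)/\xi$. Smoothness now yields
$$F(\theta_{t+1})\le F(\theta_t)-\gamma(G_t/2-3\epsilon/8).$$
If every $G_t$ exceeded $\epsilon$, the total decrease would exceed $n\gamma\epsilon/8>\sqrt2$, which is impossible.

For the cost, apply Lemma 2 to $(M_t)$ with $b_1=1$ and $b_t=\sqrt2\gamma$ for $t\ge2$, so that $V=\mathcal O(1/\epsilon)$. Then apply Proposition 1 with $\Delta=1+\tau\delta$. By Lemma 1, the number of rounds is
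$$\tilde{\mathcal O}\big(\epsilon^{-1}[\delta^{-2}+D\kappa(1+\sqrt{\kappa\delta})]\big).$$
Choosing $\delta=D^{-2/5}\kappa^{-3/5}$ gives (13). **Q.E.D.**

### 3.4. Lower Bound

Without a gap, neither term of (12) can be improved by more than logarithmic factors.

**Theorem 2** *Fix any connected graph with $N\ge2$. Let $\epsilon$ be sufficiently small and $d\ge C\epsilon^{-3/2}\log(D/\epsilon)$. Consider a randomized algorithm in the model of Section 2, even with messages of unlimited size. Suppose that a designated agent outputs $\hat\theta\in\mathcal C$ with $\mathbb EF(\hat\theta)-F^\star\le\epsilon$ whenever the $f_i$ are convex and H1 holds. Then the algorithm needs $\Omega(\epsilon^{-6/5}+D\epsilon^{-1/2})$ rounds.*

*Proof:* We prove each term separately. The instances satisfy H1 up to absolute constants, which rescaling removes.

*First term.* Let $A=BB^\top$, where $B\in\mathbb R^{n\times(n-k)}$ has independent $\mathcal N(0,1/n)$ entries. Let $\Pi$ project onto $\ker A$. We use two facts from [18, Lemmas 4.4, 4.5 and 5.2].

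(i) There is a constant $c_0\in(0,1]$ such that, if $n\ge Ck$, then with probability at least $0.95$ we have $\|A\|\le C$ and $A\succeq c_0(k/n)^2(I-\Pi)$.

(ii) After $q\le n-k$ adaptive products with $A$, let $\bar\Pi$ be the conditional mean of $\Pi$ and let $P$ project onto the span of the queries. Then
$$(I-P)\bar\Pi(I-P)\preceq\frac k{n-q}I,\qquad\mathbb E\,\mathrm{Tr}(P\bar\Pi P)\le\frac{kq}{n-q}.$$

Take $n=\lfloor(c_0k^3/2)^{2/5}\rfloor$, pad $n\times n$ matrices with zeros to order $d$, and set
$$F(\theta)=\tfrac12\|\theta\|_F^2+n^{-1/2}\big(1+\langle A-I_n,\theta\rangle\big).$$
Give $NF$ to one agent and the zero loss to the others. A round then reveals at most one product with $A$. On the event in (i), $G$ and $S$ are $\mathcal O(1)$, and
$$F(\theta)\ge\tfrac12\|\theta\|_F^2+c_0k^2n^{-5/2}(1-\langle\Pi,\theta\rangle),\qquad F^\star\le F(\Pi/k)=\frac1{2k}.$$
Suppose the expected error is at most $1/(4k)$ on these instances. Then $F(\hat\theta)\le1/k$ with probability at least $1/2$. In that case $\langle\Pi,\hat\theta\rangle\ge1/2$, and the event $\mathcal E=\{\|\hat\theta\|_F^2\le2/k\}$ occurs. Hence $\mathbb E[\langle\Pi,\hat\theta\rangle1_{\mathcal E}]\ge1/5$.

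On the other hand, $\bar\Pi\preceq2P\bar\Pi P+2(I-P)\bar\Pi(I-P)$ and $\|P\bar\Pi P\|_F^2\le\mathrm{Tr}(P\bar\Pi P)$. For $q\le n/2$, fact (ii) and the Cauchy-Schwarz inequality give
$$\mathbb E[\langle\Pi,\hat\theta\rangle1_{\mathcal E}]=\mathbb E[\langle\bar\Pi,\hat\theta\rangle1_{\mathcal E}]\le4\sqrt{q/n}+4k/n .$$
Choose $k=\Theta(1/\epsilon)$. Since $k/n\to0$, we conclude that $q=\Omega(n)=\Omega(\epsilon^{-6/5})$.

*Second term.* Let $x(\theta)\in\mathbb R^{d-1}$ be twice the off-diagonal part of the last column of $\theta$. This map is $\sqrt2$-Lipschitz and sends $\mathcal C$ onto the unit ball. For a new integer $n\ge2$, draw uniformly random orthonormal vectors $u_1,\dots,u_n\in\mathbb R^{d-1}$. Put $a=n^{-3/2}/4$, $\omega_0=n^{-1/2}$, $\omega_j=u_j^\top x(\theta)$ and
$$F(\theta)=\sum_{j=1}^n\big(|\omega_j-\omega_{j-1}|-a\big)_+^2 .$$
This function is convex and $16$-smooth. It vanishes, along with its gradient, when $x(\theta)=n^{-1/2}\sum_ju_j$. Thus $F^\star=0$ and $G\le16\sqrt2$. If $|\omega_n|\le a$, Jensen's inequality gives $F\ge n(2a)^2=1/(4n^2)$.

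Choose two agents at distance $D$. Give $N$ times the odd terms to one and $N$ times the even terms to the other. Divide the first $(n-1)D$ rounds into phases of $D$ rounds. Consider a modified run in which gradients evaluated in phase $p$ omit all terms $j>p$.

Let $j>p$. In the modified run, the points chosen in phase $p$ by the owner of term $j$ depend only on $u_1,\dots,u_{j-2}$ and the algorithm's randomness. This is clear for $j\ge p+2$. For $j=p+1$, it holds because term $p$ belongs to the other agent, whose information cannot arrive before the phase ends.

By concentration on the sphere, such a point has $|\omega_{j-1}|,|\omega_j|\le a/2$ except with probability $4e^{-(d-n)a^2/8}$. The omitted term then has zero gradient. Likewise, the output depends only on $u_1,\dots,u_{n-1}$, so it has $|\omega_n|\le a$ except with the same probability.

For $d\ge Cn^3\log(nD)$, take a union bound over these $\mathcal O(n^2D)$ events. With probability at least $1/2$, the true and modified runs coincide and $F(\hat\theta)\ge1/(4n^2)$. The expected error after $(n-1)D$ rounds is thus at least $1/(8n^2)$. Taking $n=\Theta(\epsilon^{-1/2})$ completes the proof. **Q.E.D.**

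## 4. COMPARISON & CONCLUSIONS

Table 1 lists the round complexities. For methods not originally stated on a graph, the entries come from running them through Lemma 1.

| Loss | Method | No gap | Gap $\xi>\epsilon$ |
|---|---|---|---|
| Convex | F-DeFW [1] | no guarantee | $\chi\,\xi^{-1}\epsilon^{-1}$ |
| | FW, power method [2] | $D\epsilon^{-2}$ | $D\xi^{-1}\epsilon^{-1}$ |
| | FW, Lanczos [3] | $D\epsilon^{-3/2}$ | – |
| | Accelerated sketches [5] | $\epsilon^{-3/2}+D\epsilon^{-1}$ | – |
| | **PEW** | $\epsilon^{-6/5}+D\epsilon^{-1/2}$ (optimal) | $\xi^{-6/5}+D\xi^{-1/2}$ |
| Non-convex | F-DeFW [1] | no guarantee | $\chi\,\xi^{-1}\epsilon^{-2}$ |
| | FW [9], Lanczos | $D\epsilon^{-5/2}$ | – |
| | **PEW** | $D^{4/5}\epsilon^{-11/5}+D\epsilon^{-2}$ | $(D^{4/5}\xi^{-6/5}+D\xi^{-1})\,\epsilon^{-1}$ |

**Table 1.** Rounds under H1, up to logarithmic factors. Recall that $D=\tilde{\mathcal O}(\chi)$. A dash means that no separate bound is quoted.

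Under a gap, PEW crosses the network $\tilde{\mathcal O}(\xi^{-1/2})$ times in total. A distributed version of [8] would cross it at least once for each of its $\tilde{\mathcal O}(\xi^{-1})$ eigenvector computations.

These gains have a price. PEW aggregates along a spanning tree of a static graph, whereas F-DeFW uses gossip. It also needs more local memory and arithmetic, since the agents store and factor the preconditioners, and we have not tested it numerically. As in [1], all data-dependent messages are combinations of gradient-vector products, but we make no formal privacy claim.

In summary, smooth convex low-rank regression in high dimension has round complexity $\tilde\Theta(\epsilon^{-6/5}+D\epsilon^{-1/2})$ on every network. Whether the non-convex and gap-dependent bounds are also optimal is left open.

## 5. REFERENCES

[1] H.-T. Wai, A. Scaglione, J. Lafond, and E. Moulines, "Fast and privacy preserving distributed low-rank regression," in *ICASSP*, 2017.

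[2] W. Zheng, A. Bellet, and P. Gallinari, "A distributed Frank-Wolfe framework for learning low-rank matrices with the trace norm," arXiv:1712.07495, 2017.

[3] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

[4] M. Jaggi and M. Sulovský, "A simple algorithm for nuclear norm regularized problems," in *ICML*, 2010.

[5] J.-K. Wang, "Understanding modern techniques in optimization: Frank-Wolfe, Nesterov's momentum, and Polyak's momentum," arXiv:2106.12923, 2021.

[6] Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian, "A rank-1 sketch for matrix multiplicative weights," in *COLT*, 2019.

[7] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, 2006.

[8] D. Garber, "Linear convergence of Frank-Wolfe for rank-one matrix recovery without strong convexity," arXiv:1912.01467, 2019.

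[9] S. Lacoste-Julien, "Convergence rate of Frank-Wolfe for non-convex objectives," arXiv:1607.00345, 2016.

[10] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[11] D. Sutter, M. Berta, and M. Tomamichel, "Multivariate trace inequalities," *Commun. Math. Phys.*, 2017; arXiv:1604.03023.

[12] F. Hiai, R. König, and M. Tomamichel, "Generalized log-majorization and multivariate trace inequalities," arXiv:1609.01999, 2016.

[13] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.

[14] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum, "Differential privacy under continual observation," in *STOC*, 2010.

[15] Z. Frangella, J. A. Tropp, and M. Udell, "Randomized Nyström preconditioning," *SIAM J. Matrix Anal. Appl.*, 2023.

[16] L. Orecchia, S. Sachdeva, and N. K. Vishnoi, "Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator," in *STOC*, 2012.

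[17] E. Oja, "A simplified neuron model as a principal component analyzer," *J. Math. Biol.*, 1982.

[18] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, "Matrix-vector complexity of low-rank approximation," arXiv:2609.35840, 2026.

[19] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *COLT*, 2020.

[20] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NIPS*, 2015.

[21] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NIPS*, 2016.

[22] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *ICML*, 2017.

[23] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, 1992.

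[24] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966.
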